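# A Short Regret Analysis for Adaptive Causal Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

The HAC-UCB algorithm of Bilodeau, Wang, and Roy has regret $\tilde O(\sqrt{|\mathcal Z|T})$ when it observes a $\mathcal Z$-valued $d$-separator whose marginals are known, and regret $\tilde O(T^{3/4}\sqrt{|\mathcal A||\mathcal Z|})$ in every environment. We give a short proof of their theorem for the unmodified algorithm, including its treatment of inaccurate marginals. The main observation is deterministic: once its exploration ends, HAC-UCB only plays actions whose empirical mean is nearly the largest. The worst-case bound then follows one round at a time, with no need to track when the algorithm switches strategies or to sum confidence widths. Hoeffding's inequality is the only concentration result used. The proof gives smaller constants and removes the restriction on the horizon.

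## 1 Introduction

Suppose that each intervention in a sequence of experiments reveals a reward together with an auxiliary variable $Z$. If the law of the reward given $Z$ is the same for all interventions, then data can be pooled across them. The C-UCB algorithm of Lu et al. [10] does this, and its regret scales with the number of values of $Z$ in place of the number of interventions. When the assumption is false, pooling can cause linear regret [2].

Bilodeau, Wang, and Roy [2] guard against this failure with HAC-UCB, which explores uniformly, follows C-UCB while a hypothesis test passes, and otherwise moves permanently to UCB [1]. The proof of their main theorem mirrors this design. It splits the horizon at the random switching time and invokes the regret bound for UCB on the final segment. The middle segment is controlled by two lemmas on accumulated confidence widths, a martingale concentration argument, and a sample complexity theorem for discrete distributions. How much of this does the theorem require?

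**Contributions.** We show that the worst-case bound requires none of it. On every history, the action played after exploration is *nearly greedy* for the empirical means (Lemma 4.3). This rests on comparing the algorithm's marginals with the *empirical* marginals, where the original proof compares them with the true ones. The algorithm itself enforces closeness to the empirical marginals, and those marginals are normalized counts, so they bound the confidence widths directly.

For the bound in favourable environments, we keep the optimism argument of [2, 10] and shorten it. A symmetric form of the test reduces its validity to one triangle inequality, and the tower rule replaces martingale concentration.

**Impact.** Bounding every round by the same number may look wasteful, but it loses only a constant factor. Proposition 4.4 shows that the resulting worst-case rate for HAC-UCB is attained, including its logarithmic factor.

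## 2 Preliminaries

### 2.1 Problem Setting

Fix a set $\mathcal A$ of $K$ actions, a set $\mathcal Z$ of $M$ post-action contexts, and a horizon $T$. An *environment* $\nu=(\nu_a)_{a\in\mathcal A}$ assigns to each action a distribution on $\mathcal Z\times[0,1]$. In round $t$, the experimenter chooses $A_t$ as a function of past observations and sees a fresh draw $(Z_t,Y_t)\sim\nu_{A_t}$. Write $\mu(a)$ for the mean reward and $p_a$ for the marginal law of the context under $\nu_a$. The *regret* is
$$
R(T)=\mathbb E\sum_{t=1}^T\Delta(A_t),\qquad \Delta(a)=\max_{a'}\mu(a')-\mu(a)\in[0,1].
$$

The experimenter is given distributions $\tilde p=(\tilde p_a)_{a\in\mathcal A}$ on $\mathcal Z$, which may be arbitrary. They are *$\varepsilon$-close* to the true marginals if $\max_a\|\tilde p_a-p_a\|_1\le\varepsilon$. We write $\langle p,g\rangle=\sum_z p(z)g(z)$.

### 2.2 The Algorithm

We restate Algorithm 1 of [2], with the confidence parameter $\delta=2/T^2$ used in its analysis. Set
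$$
L=\log T,\qquad \eta=T^{-1/4}\sqrt{KML},\qquad n=\lceil 4\sqrt T/K\rceil,\qquad \tau=K\big(n+\lceil\sqrt T/K\rceil\big).
$$
These choices satisfy
$$
\sqrt{ML/n}\le\eta/2\qquad\text{and}\qquad 5\sqrt T\le\tau\le5\sqrt T+2K. \tag{2.1}
$$

All statistics with subscript $t$ are computed from rounds $1,\dots,t-1$. Let $N_t(a)$ count the plays of $a$, and let $N_t(z)$ count the occurrences of $z$. Let $\hat\mu_t(a)$ and $\hat m_t(z)$ be the average rewards over the corresponding rounds, where an empty average is zero. The confidence widths are
$$
b_t(a)=\sqrt{\frac{L}{1\vee N_t(a)}},\qquad c_t(z)=\sqrt{\frac{L}{1\vee N_t(z)}}.
$$
For the working marginals $q$ selected below, the pooled estimate and its width are
$$
x_t(a)=\langle q_a,\hat m_t\rangle,\qquad w_t(a)=\langle q_a,c_t\rangle .
$$
The UCB index is $\hat\mu_t+b_t$ and the C-UCB index is $x_t+w_t$.

> **Algorithm 1: HAC-UCB [2].** Stop as soon as $T$ rounds have been played.
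>
> 1. Play every action $n$ times. Let $\hat p_a$ be the empirical distribution of the $n$ contexts seen with $a$.
> 2. If $\max_a\|\tilde p_a-\hat p_a\|_1>2\eta$, set $q=\hat p$. Otherwise set $q=\tilde p$.
> 3. Play every action $\lceil\sqrt T/K\rceil$ more times.
> 4. In each round $t>\tau$, test whether
> $$
> |x_t(a)-\hat\mu_t(a)|\le w_t(a)+b_t(a)+\eta\quad\text{for all }a\in\mathcal A. \tag{2.2}
> $$
> If this test and all earlier ones have passed, play a maximizer of the C-UCB index. Otherwise play a maximizer of the UCB index.

In [2], the test is written as $-2w_t\le(\hat\mu_t+b_t)-(x_t+w_t)+\eta\le2b_t+2\eta$. Subtracting $b_t-w_t+\eta$ throughout gives exactly (2.2). Our results hold for any tie-breaking rule.

## 3 Conditionally Benign Property

The favourable environments are those in which the context determines the law of the reward.

**Definition 3.1** (Bilodeau et al. [2]). An environment is *conditionally benign* if there are distributions $(\kappa_z)_{z\in\mathcal Z}$ on $[0,1]$ such that $\nu_a(\{z\}\times\cdot\,)=p_a(z)\kappa_z(\cdot)$ for all $a$ and $z$.

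The formulation in [2] uses a reference distribution on $\mathcal Z\times[0,1]$, whose conditional reward laws are our $\kappa_z$. If $m(z)\in[0,1]$ denotes the mean of $\kappa_z$, then $\mu(a)=\langle p_a,m\rangle$. The connection with $d$-separation is developed in [2] and plays no role in the regret analysis.

## 4 Analysis of HAC-UCB

We state the results here and prove them in Appendix A.

**Theorem 4.1 (Main Result).** *Run HAC-UCB with any $\mathcal A$, $\mathcal Z$, and $T\ge2$.*

*(a) For every environment and every $\tilde p$,*
$$
R(T)\le 4K+5\sqrt T+\big(5+2\sqrt L\big)\eta T .
$$

*(b) If the environment is conditionally benign and $\tilde p$ is $\varepsilon$-close to the true marginals for some $\varepsilon\le\eta$, then*
$$
R(T)\le 4K+2M+5\sqrt T+4\sqrt{MTL}+\varepsilon\big(1+\sqrt L\big)T .
$$

**Remark 4.2.** The main theorem of [2] additionally assumes $T\ge25K^2$. Its bounds in the two cases are
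$$
4K+11\,T^{3/4}L\sqrt{KM}+15\sqrt{(K+M)TL}+5L\sqrt T
$$
and
$$
4K+2M+6\sqrt{MTL}+4L\sqrt T+2\varepsilon\big(1+\sqrt L\big)T .
$$
That assumption gives $L>3$, so $5\sqrt T\le4L\sqrt T$ and $(5+2\sqrt L)\eta T\le7\,T^{3/4}L\sqrt{KM}$. Hence Theorem 4.1 implies both bounds with their stated constants. ◁

Part (a) is a consequence of the following property, which makes no reference to the environment.

**Lemma 4.3 (HAC-UCB is nearly greedy).** *For every $\tilde p$, every sequence of observations, and every round $\tau<t\le T$,*
$$
\max_a\hat\mu_t(a)-\hat\mu_t(A_t)\le\big(4+2\sqrt L\big)\eta .
$$

Finally, no analysis of this algorithm can improve the order of the bound in part (a). The next statement is not needed for Theorem 4.1.

**Proposition 4.4.** *Suppose $K\ge2$, $M\ge3$, $T\ge25K^2$, and $\eta\sqrt L\le1$. There are an environment and marginals $\tilde p$ for which HAC-UCB has*
$$
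R(T)\ge\tfrac18\,\eta\sqrt L\,T=\tfrac18\,T^{3/4}(\log T)\sqrt{KM}.
$$

## 5 Related Work

The algorithm, the conditionally benign property, and the theorem reproved here are due to Bilodeau et al. [2]. Theirs is the only earlier proof we know of. Our three concentration events are the ones they use. Our proof of part (b) also follows their plan of showing that the algorithm keeps $\tilde p$ and never switches, and then applying the optimism and counting argument of Lu et al. [10]. Both papers use the Azuma–Hoeffding inequality to pass from expected to observed context widths. For expected regret this is unnecessary, since the difference has mean zero.

Liu, Attias, and Roy [9] later determined, up to logarithmic factors, the Pareto frontier between benign and worst-case regret when the true marginals are given. Their upper bound has better dependence on $T$ and concerns a different algorithm. It combines the dynamic balancing method of Cutkosky et al. [4] with anytime high-probability bounds for UCB and C-UCB, and it does not bound the regret of HAC-UCB. Eldowa et al. [6] and Drazkowski et al. [5] allow adversarial losses, with guarantees that assume known marginals and a context that separates the action from the loss.

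The remaining devices are standard. Passing from near-greediness to regret resembles the analysis of explore-then-commit, and we handle random sample sizes with the stack-of-rewards model. Both appear in Lattimore and Szepesvári [8]. The union bound over subsets in Lemma A.1 is the classical argument for $\ell_1$ deviations of an empirical distribution; see Weissman et al. [11] and Canonne [3].

## 6 Discussion

Our analysis separates the two roles of the hypothesis test. In an arbitrary environment, a passed test certifies that the C-UCB action is nearly greedy, so it does not matter whether or when the test fails. In a conditionally benign environment with accurate marginals, the test compares two valid confidence intervals for the same mean, so it is unlikely to fail at all.

The analysis also locates the term $\eta\sqrt L$ in the worst-case bound. The working marginals may put mass of order $\eta$ on a context that never occurs, and the width of that context stays at $\sqrt L$. This is the mechanism behind Proposition 4.4.

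## A Proofs for Regret Bounds

If $T\le\tau$, Theorem 4.1 follows from $R(T)\le T$ and (2.1). We therefore assume $T>\tau$, which forces $T>25$ and $L>1$.

We use two elementary inequalities. First, for distributions $p,p'$ on $\mathcal Z$, the positive and negative parts of $p-p'$ each have mass $\frac12\|p-p'\|_1$. Hence
$$
|\langle p-p',g\rangle|\le\tfrac B2\|p-p'\|_1\qquad\text{for all }g:\mathcal Z\to[0,B]. \tag{A.1}
$$
Second, suppose that $A_t$ maximizes $x_t+w_t$ and that $f:\mathcal A\to\mathbb R$ satisfies $|x_t-f|\le w_t+s$ pointwise for a constant $s$. Then
$$
\max_a f(a)\le x_t(A_t)+w_t(A_t)+s\le f(A_t)+2w_t(A_t)+2s. \tag{A.2}
$$

### A.1 Concentration of Empirical Means

Hoeffding's inequality [7] states that the average of $j$ i.i.d. variables in $[0,1]$ exceeds its mean by more than $u>0$ with probability at most $e^{-2ju^2}$. The same holds for the lower tail. Define the events
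$$
\begin{aligned}
E_\mu&=\{|\hat\mu_t(a)-\mu(a)|\le b_t(a)\text{ for all }a\text{ and }t\le T\},\\
E_m&=\{|\hat m_t(z)-m(z)|\le c_t(z)\text{ for all }z\text{ and }t\le T\},\\
E_p&=\{\|\hat p_a-p_a\|_1\le\eta\text{ for all }a\},
\end{aligned}
$$
where $E_m$ is defined only in conditionally benign environments. Part (a) of the theorem uses only $E_\mu$.

**Lemma A.1.** *The events $E_\mu$, $E_m$, and $E_p$ fail with probability at most $2K(T-1)/T^2$, $2M(T-1)/T^2$, and $2K/T^2$, respectively.*

*Proof.* The history has the same law if we draw an i.i.d. list from each $\nu_a$ in advance and reveal its next entry whenever $a$ is played. The average of the first $j$ rewards in this list differs from $\mu(a)$ by more than $\sqrt{L/j}$ with probability at most $2/T^2$. A union bound over $a$ and $1\le j\le T-1$ gives the first claim. A count of zero causes no failure, because the width is then $\sqrt L>1$.

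In a conditionally benign environment, we may instead draw an i.i.d. list from each $\kappa_z$ in advance. In round $t$, we sample $Z_t\sim p_{A_t}$ and take $Y_t$ to be the next entry in the list for $Z_t$. The same union bound gives the second claim.

If $E_p$ fails, then $\hat p_a(S)-p_a(S)>\eta/2$ for some $a$ and some $S\subseteq\mathcal Z$. For each pair $(a,S)$ this has probability at most $e^{-n\eta^2/2}\le T^{-2M}$, by (2.1). The total is at most $K(2/T^2)^M\le2K/T^2$. ∎

### A.2 Proof of Lemma 4.3

Every action has been played at least $n$ times, so (2.1) gives
$$
b_t(a)\le\eta/2\qquad\text{for all }a\text{ and all }t>\tau. \tag{A.3}
$$
If $A_t$ maximizes $\hat\mu_t+b_t$, the lemma follows at once.

Otherwise, $A_t$ maximizes $x_t+w_t$ and the test (2.2) has passed, so $|x_t-\hat\mu_t|\le w_t+3\eta/2$. By (A.2),
$$
\max_a\hat\mu_t(a)-\hat\mu_t(A_t)\le2w_t(A_t)+3\eta. \tag{A.4}
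$$
To bound the width, fix any action $a$. Each context $z$ occurred at least $n\hat p_a(z)$ times in Step 1. Thus, by Cauchy–Schwarz and (2.1),
$$
\langle\hat p_a,c_t\rangle\le\sum_z\sqrt{L\hat p_a(z)/n}\le\sqrt{ML/n}\le\eta/2 .
$$
Both outcomes of Step 2 ensure $\|q_a-\hat p_a\|_1\le2\eta$. Since $0\le c_t\le\sqrt L$, inequality (A.1) gives $w_t(a)\le\eta/2+\eta\sqrt L$. Substituting into (A.4) completes the proof. ∎

### A.3 Proof of Theorem 4.1

**Part (a).** On $E_\mu$, (A.3) shows that $|\hat\mu_t-\mu|\le\eta/2$ for every $t>\tau$. Lemma 4.3 then gives $\Delta(A_t)\le(5+2\sqrt L)\eta$. Exploration costs at most $\tau\le5\sqrt T+2K$, and the failure of $E_\mu$ costs at most $T\,\mathbb P(E_\mu^c)\le2K$. Adding these contributions proves (a).

**Part (b).** By Lemma A.1, the event $E_\mu\cap E_m\cap E_p$ fails with probability at most $2(K+M)/T$. Suppose that it holds. Then $\|\tilde p_a-\hat p_a\|_1\le\varepsilon+\eta\le2\eta$ for all $a$, so $q=\tilde p$. For all $a$ and $t>\tau$, (A.1) gives
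$$
|x_t(a)-\mu(a)|\le|\langle q_a,\hat m_t-m\rangle|+|\langle q_a-p_a,m\rangle|\le w_t(a)+\varepsilon/2 .
$$
Since also $|\hat\mu_t(a)-\mu(a)|\le b_t(a)$, every test (2.2) passes by the triangle inequality. Hence $A_t$ maximizes $x_t+w_t$ for all $t>\tau$, and (A.2) followed by (A.1) yields
$$
\Delta(A_t)\le2w_t(A_t)+\varepsilon\le2\langle p_{A_t},c_t\rangle+\varepsilon\big(1+\sqrt L\big).
$$

The right-hand side is nonnegative on every history, so its expectation over the good event is at most its full expectation. Given the first $t-1$ rounds, $A_t$ and $c_t$ are fixed and $Z_t\sim p_{A_t}$. Thus $\mathbb E\langle p_{A_t},c_t\rangle=\mathbb E\,c_t(Z_t)$, and
$$
R(T)\le\tau+2(K+M)+\varepsilon\big(1+\sqrt L\big)T+2\,\mathbb E\sum_{t=1}^Tc_t(Z_t). \tag{A.5}
$$
Let $k_z$ be the total number of occurrences of $z$. A context with $k_z\ge1$ contributes
$$
\sqrt L\sum_{j=0}^{k_z-1}(1\vee j)^{-1/2}\le\sqrt L\Big(2+\int_1^{k_z}u^{-1/2}\,du\Big)=2\sqrt{Lk_z}
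$$
to the sum in (A.5). Since $\sum_zk_z=T$, Cauchy–Schwarz bounds that sum by $2\sqrt{MTL}$. Together with $\tau\le5\sqrt T+2K$, this proves (b). ∎

### A.4 Proof of Proposition 4.4

Here $T\ge100$, so $L>4$ and $\tau\le6\sqrt T<T$. Put $\gamma=\eta\sqrt L/4$, which satisfies $\eta/2<\gamma\le1/4$. Fix distinct contexts $z_1,z_2,z_3$. Let action $1$ always produce $(z_1,\gamma)$, and let every other action always produce $(z_2,0)$. Take $\tilde p_1=p_1$. For $a\ne1$, let $\tilde p_a$ put mass $1-\eta/2$ on $z_2$ and mass $\eta/2$ on $z_3$.

Since $\hat p=p$, Step 2 keeps $q=\tilde p$. For $t>\tau$ we have $x_t=\hat\mu_t$, so every test passes. The C-UCB index of action $1$ is at most $\gamma+\sqrt{L/n}\le\gamma+\eta/2<2\gamma$. The context $z_3$ never occurs, so every other action has index at least $(\eta/2)\sqrt L=2\gamma$. Action $1$ is therefore played only in its $\tau/K\le T/2$ exploration rounds, and $R(T)\ge\gamma T/2$. ∎
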